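\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Po}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[A sharp reachability threshold for non-linear filters]{A Sharp Reachability Threshold and Geometric Ergodicity for Non-Linear Filters under a Coupling Condition}
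\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the filter of a hidden Markov model on Polish spaces under a one-step coupling condition. The condition contains both continuity hypotheses of Demirci and Y\"uksel, and it allows degenerate observations and signals that are not Harris recurrent. We prove that the filter has at most one invariant measure if the sets reachable from any two priors are at distance less than $1/2$ in an explicit Kantorovich metric. The constant $1/2$ is optimal. Under an additional drift and tightness condition, which is automatic on compact spaces, the criterion is equivalent to unique ergodicity and implies exponential filter stability. If, furthermore, the signal is aperiodic, the criterion implies geometric convergence of the law of the filter. In the compact case it then gives a spectral gap on $\beta$-H\"older functions for every $\beta<1$, and this can fail for $\beta=1$.
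\end{abstract}

\maketitle

\section{Introduction}

Demirci and Y\"uksel \cite[Theorem 1]{DY} proved the following for hidden Markov models with a compact state space that satisfy one of two Lipschitz conditions. The filter is uniquely ergodic if it has a topologically reachable state, and it converges in law if that state is aperiodic.

In this paper we weaken the hypotheses of that theorem and strengthen its conclusions. We work on Polish spaces, under a coupling condition implied by either Lipschitz condition. We show that uniqueness needs reachability at only one explicit scale, and we find the optimal scale (Theorem~\ref{thm1}). With a drift and tightness condition in place of compactness, reachability is also necessary, and it forces exponential filter stability (Theorem~\ref{thm2}). For an aperiodic signal it then forces geometric ergodicity of the filter (Theorem~\ref{thm3}). In particular, the convergence in \cite{DY} is always exponentially fast, uniformly in the prior.

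\section{Notation and preliminaries}

Let $(\X,d)$ be a complete separable metric space and let $\Y$ be a Polish space. Let $\Z$ be the set of probability measures on $\X$, with the weak topology. We write $\mu(h)=\int h\,d\mu$ and $\|\mu-\nu\|_{TV}=|\mu-\nu|(\X)$, and $\mu\wedge\nu$ is the largest measure below $\mu$ and $\nu$.

The signal has transition kernel $\T$ and is observed through a kernel $\Q$ from $\X$ to $\Y$. Under $\PP^z$ the state $X_0$ has law $z\in\Z$, and given the past, $(X_{n+1},Y_{n+1})$ has law $P(\cdot\mid X_n)$, where
\[
P(dx_1,dy\mid x)=\T(dx_1\mid x)\,\Q(dy\mid x_1).
\]
We write $\PP^x=\PP^{\delta_x}$ and $Y_k^n=(Y_k,\dots,Y_n)$. The law of $Y_1^n$ under $\PP^z$ is $\Po_n^z$.

Fix a jointly Borel version $F(z,y)$ of $\PP^z(X_1\in\cdot\mid Y_1=y)$ \cite[Lemma A.1]{vH12}. The filter with prior $z$ is defined by
\[
Z_0^z=z,\qquad Z_{n+1}^z=F(Z_n^z,Y_{n+1}).
\]
Thus $Z_n^z$ is a function of $Y_1^n$ and a version of $\PP^z(X_n\in\cdot\mid Y_1^n)$. Under $\PP^z$ it is a Markov chain on $\Z$, whose kernel we call $\eta$. The filter is \emph{uniquely ergodic} if $\eta$ has exactly one invariant measure. Invariant measures are always probability measures.

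The barycenter of a law $M$ on $\Z$ is $\bar M=\int z\,M(dz)$. The barycenter of $\eta^n(\cdot\mid z)$ is $z\T^n$, so the barycenter of an $\eta$-invariant measure is $\T$-invariant. We call the signal \emph{aperiodic} if there is $\pi\in\Z$ such that $\T^n(\cdot\mid x)\to\pi$ weakly for every $x$.

The theorem of \cite{DY} assumes that $\X$ is compact and that one of the following holds for all $x,x'$.
\begin{itemize}
\item[(L1)] $\|\T(\cdot\mid x)-\T(\cdot\mid x')\|_{TV}\le\alpha\, d(x,x')$.
\item[(L2)] $W_1(\T(\cdot\mid x),\T(\cdot\mid x'))\le\theta\, d(x,x')$ and $\|\Q(\cdot\mid x)-\Q(\cdot\mid x')\|_{TV}\le\gamma_0\, d(x,x')$.
\end{itemize}
Here $\alpha,\gamma_0>0$, $\theta\in(0,1)$, and $W_1$ is the Wasserstein distance of order one for $d$.

\subsection{Literature Review}

The uniqueness problem goes back to Blackwell \cite{Bl}. For finite models, Kaijser \cite{Ka75} gave a sufficient condition, as well as an ergodic signal whose filter is not uniquely ergodic. Kochman and Reeds \cite{KR} introduced a weaker rank one condition and used it to construct a reachable state. Chigansky and van Handel \cite{CvH} proved that this condition is necessary, and they characterized unique ergodicity for countable models.

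On general spaces, Kunita \cite{Ku} showed that the invariant measures with a given barycenter lie between two extremal ones in the convex order; see \cite{vH12} for a general account. For nondegenerate observations the two coincide if the signal is absolutely regular \cite{vH09}, and also under the asymptotic coupling and regularity conditions of Tong and van Handel \cite{TvH}. Kaijser \cite{Ka16} allows degenerate observations in models with densities whose signal is ergodic in total variation. His coupling condition requires two filters to come within distance $\rho$ for every $\rho>0$. These results give no rates.

Exponential stability is known for mixing kernels \cite{LGO}, under a bound on Dobrushin coefficients \cite{MY}, and for linear signals with log-concave likelihoods \cite{Wh}. Mehta \cite{Me} studies stability and rates in finite models through duality. Closest to our rate results is the work of Demirci, Kara and Y\"uksel \cite[Theorem 2.2]{DKY}. Under (L1) on a compact space, they show that $\eta$ is a Wasserstein contraction if $\alpha\operatorname{diam}(\X)(3-2\delta(\Q))<2$, where $\delta(\Q)$ is the Dobrushin coefficient. We replace this smallness condition by reachability, which is necessary.

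Several of our tools are borrowed. Lemma~\ref{lem:reg} is a coupling form of the uniform continuity estimate in \cite{DY}. Lemma~\ref{lem:kunita} is Kunita's construction, as presented in \cite{CvH,vH12}. Contracting a fractional moment of a projective distance is Le Page's method for random matrix products \cite{LP}. It was used in \cite{BFPP,BHP} to obtain exponential convergence and a spectral gap for finite-dimensional quantum trajectories. The weighted cost in Section~\ref{sec:stab} is modeled on that of Hairer, Mattingly and Scheutzow \cite{HMS}, and the renewal argument in Section~\ref{sec:geo} is of a standard type (see \cite{KS}). The new steps are the separating function of Proposition~\ref{prop:sep} and the infinite-dimensional contraction of Proposition~\ref{prop:contr}.

\section{Main Results}

\subsection{Unique Ergodicity}

Our basic assumption says that two copies of the model can be coupled so that, outside an event of probability at most $\gamma\, d(x,x')$, they produce the same observation and move closer on average.

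\begin{assumption}\label{A}
There are $\theta\in[0,1)$, $\gamma>0$ and a sub-probability kernel $\Gamma(dx_1,dx_1',dy\mid x,x')$ from $\X^2$ to $\X^2\times\Y$ such that for all $x,x'$:
\begin{itemize}
\item[(i)] the $(x_1,y)$-marginal of $\Gamma(\cdot\mid x,x')$ is at most $P(\cdot\mid x)$, and its $(x_1',y)$-marginal is at most $P(\cdot\mid x')$;
\item[(ii)] $\Gamma(\X^2\times\Y\mid x,x')\ge1-\gamma\, d(x,x')$;
\item[(iii)] $\int d(x_1,x_1')\,\Gamma(dx_1,dx_1',dy\mid x,x')\le\theta\, d(x,x')$.
\end{itemize}
\end{assumption}

Condition (L1) implies Assumption~\ref{A} with $\theta=0$ and $\gamma=\alpha/2$. Draw $x_1=x_1'$ from $\T(\cdot\mid x)\wedge\T(\cdot\mid x')$, and then $y$ from $\Q(\cdot\mid x_1)$.

Condition (L2) implies it with $\gamma=\theta\gamma_0/2$. Draw $(x_1,x_1')$ from a measurably chosen optimal coupling \cite[Corollary 5.22]{Vi}, and then $y$ from $\Q(\cdot\mid x_1)\wedge\Q(\cdot\mid x_1')$.

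If $\T$ is merely continuous in total variation, then (L1) holds for $d(x,x')+\|\T(\cdot\mid x)-\T(\cdot\mid x')\|_{TV}$, which is a complete metric with the same topology.

Under Assumption~\ref{A} we put
\[
D(x,x')=\min\Big\{1,\frac{\gamma}{1-\theta}\,d(x,x')\Big\},\qquad
W(\mu,\nu)=\sup_h\,\big(\mu(h)-\nu(h)\big),
\]
where $h:\X\to[0,1]$ ranges over the functions that are $1$-Lipschitz for $D$. By separability, a fixed countable family $H_0$ of such functions gives the same supremum. By Kantorovich duality, $W(\mu,\nu)$ is the least mean of $D$ under a coupling of $\mu$ and $\nu$. The metric $W$ is bounded by $1$ and metrizes the weak topology.

Let $\WW$ be the Kantorovich metric on laws on $(\Z,W)$. For $f:\Z\to\mathbb R$ and $0<\beta\le1$, let
\[
[f]_\beta=\sup_{z\ne z'}\frac{|f(z)-f(z')|}{W(z,z')^\beta},\qquad \osc f=\sup f-\inf f\le[f]_\beta .
\]

\begin{definition}
The \emph{reachable set} $\Rc(z)$ of a prior $z$ is the closure of $\bigcup_{n\ge1}\supp\eta^n(\cdot\mid z)$. The filter is \emph{coarsely reachable} if for all $z,z'\in\Z$
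\begin{equation}\label{half}
\inf\{W(\zeta,\zeta'):\ \zeta\in\Rc(z),\ \zeta'\in\Rc(z')\}<\tfrac12 .
\end{equation}
\end{definition}

A state is topologically reachable in the sense of \cite{DY} if each of its neighborhoods is visited with positive probability from each prior. Equivalently, it lies in every $\Rc(z)$, and then the infimum in \eqref{half} is zero. For coarse reachability it is enough that a single open ball of radius $1/4$ is visited with positive probability from each prior.

\begin{theorem}[\textbf{Uniqueness under Coarse Reachability}]\label{thm1}
Under Assumption~\ref{A}, a coarsely reachable filter has at most one invariant measure. It has one if and only if $\T$ has one.
\end{theorem}

The theorem becomes false if $<$ is replaced by $\le$ in \eqref{half}; see Example~\ref{ex1}. It follows from the next result, which is also useful on its own.

\begin{proposition}\label{prop:sep}
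Let Assumption~\ref{A} hold, and suppose that $\eta$ has more than one invariant measure. Then there is $\Phi:\Z\to[0,1]$ such that
\begin{itemize}
\item[(i)] $\eta\Phi=\Phi$ and $[\Phi]_1\le1$;
\item[(ii)] $\Phi(\bar M)\le M(\Phi)$ for every law $M$ on $\Z$;
\item[(iii)] $M_1(\Phi)=1$ and $M_2(\Phi)\le1/2$ for some invariant measures $M_1,M_2$.
\end{itemize}
\end{proposition}

\subsection{Exponential Stability and Geometric Ergodicity}

Let $K^\varepsilon$ denote the $\varepsilon$-neighborhood of a set $K\subset\X$.

\begin{assumption}\label{B}
There are a Borel function $V:\X\to[1,\infty)$ and constants $\lambda\in(0,1)$, $b<\infty$ such that $\T V\le\lambda V+b$. Moreover, for all $R,\varepsilon>0$ there is a compact $K\subset\X$ with
\[
\limsup_{n\to\infty}\ \sup_{x:\,V(x)\le R}\T^n(\X\setminus K^\varepsilon\mid x)\le\varepsilon .
\]
\end{assumption}

If $\X$ is compact, this holds with $V\equiv1$. If $V$ has relatively compact sublevel sets, the second part follows from the first. The assumption also holds under (L2) on any $\X$, with $V=1+d(x_0,\cdot)$, provided that $\T V(x_0)<\infty$. Indeed, in that case $\T V\le\theta V+\T V(x_0)$, and by the contraction principle $\T^n(\cdot\mid x)$ converges in $W_1$ to a fixed measure, uniformly on bounded sets.

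With degenerate observations, a filter is not determined on observation sequences that its prior excludes. We therefore compare two filters on the common part of their observation laws. Put
\[
S_{n,\beta}(\mu,\nu)=\int_{\Y^n}W(Z_n^\mu,Z_n^\nu)^\beta\,d(\Po_n^\mu\wedge\Po_n^\nu),\qquad S_n=S_{n,1}.
\]
If $\mu\le a\nu$, then $\E^\mu W(Z_n^\mu,Z_n^\nu)\le a\,S_n(\mu,\nu)$. Hence decay of $S_n$ gives filter stability in the usual sense for such priors.

\begin{theorem}[\textbf{Reachability and Exponential Stability}]\label{thm2}
Under Assumptions~\ref{A} and~\ref{B}, the following are equivalent.
\begin{itemize}
\item[(a)] The filter is coarsely reachable.
\item[(b)] The filter has a topologically reachable state.
\item[(c)] The filter is uniquely ergodic.
\item[(d)] $\T$ has a unique invariant measure, and there are $C<\infty$ and $r\in(0,1)$ such that
\[
S_n(\mu,\nu)\le Cr^n\big(\mu(V)+\nu(V)\big)\qquad\text{for all }\mu,\nu\in\Z,\ n\ge1 .
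\]
\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{Geometric Ergodicity}]\label{thm3}
Let Assumptions~\ref{A} and~\ref{B} hold, and let the filter be coarsely reachable, with invariant measure $M_*$. Then $\eta^n(\cdot\mid z)\to M_*$ weakly for every $z$ if and only if the signal is aperiodic. In that case the following hold.
\begin{itemize}
\item[(i)] There are $C<\infty$ and $r\in(0,1)$ such that
\[
\WW(\eta^n(\cdot\mid z),M_*)\le Cr^n z(V)\qquad\text{for all }z\in\Z,\ n\ge1 .
\]
\item[(ii)] Suppose that $V\equiv1$, as one may take when $\X$ is compact. Then for each $\beta\in(0,1)$ there are $C_\beta<\infty$ and $r_\beta\in(0,1)$ such that, whenever $[f]_\beta<\infty$,
\[
\|\eta^nf-M_*(f)\|_\infty\le[\eta^nf]_\beta\le C_\beta\, r_\beta^n\,[f]_\beta\qquad\text{for all }n\ge1 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem 1]{DY} give Assumption~\ref{A}, Assumption~\ref{B} with $V\equiv1$, and (b). Hence every filter covered by that theorem is exponentially stable in the sense of (d). Whenever that theorem gives convergence in law, both parts of Theorem~\ref{thm3} apply. The threshold in \eqref{half} is explicit, but the constants in Theorems~\ref{thm2} and~\ref{thm3} come from a compactness argument and are not.
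\end{remark}

\subsection{Explicit Conditions}

\begin{corollary}\label{cor}
Under Assumptions~\ref{A} and~\ref{B}, each of the following implies (a)--(d) of Theorem~\ref{thm2}.
\begin{itemize}
\item[(i)] There are a closed set $A\subset\X$ of $D$-diameter less than $1/2$ and a Borel set $E\subset\Y$ such that $\Q(E\mid x)=0$ for $x\notin A$, and $\sum_{n\ge1}\PP^x(Y_n\in E)>0$ for all $x\in\X$.
\item[(ii)] The signal is aperiodic, and there is a probability measure $\varphi$ on $\Y$ with $\varphi\ll\Q(\cdot\mid x)$ for all $x\in\X$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) On $\{Y_n\in E\}$ we have $Z_n^z(A)=1$, $\PP^z$-almost surely. So every $\Rc(z)$ contains a measure carried by $A$. Two such measures are at distance less than $1/2$.

(ii) Let $\pi$ be the limit law of the signal. The kernel $\T$ is weak Feller (Lemma~\ref{lem:reg}), so $\pi$ is its only invariant measure, and $\eta$ has an invariant measure (Lemma~\ref{lem:kunita}). Suppose that $\eta$ has several. Take $\Phi$ from Proposition~\ref{prop:sep}, and consider the nonempty closed set $\mathcal P=\{\Phi=1\}$.

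Let $z\in\mathcal P$. If $z'\le az$ with $a>1$, then $z=a^{-1}z'+(1-a^{-1})z''$ for some $z''\in\Z$. Since $\Phi$ is convex and at most $1$, we get $z'\in\mathcal P$. Truncating densities and using closedness, we get $z'\in\mathcal P$ for all $z'\ll z$.

Next, $\eta\Phi=\Phi$ gives $F(z,y)\in\mathcal P$ for $\Po_1^z$-almost all $y$, hence for $\varphi$-almost all $y$. The measure $z\T\otimes\varphi$ is absolutely continuous with respect to the law of $(X_1,Y_1)$ under $\PP^z$. Disintegrating both measures shows that $z\T\ll F(z,y)$ for $\varphi$-almost all $y$. Therefore $z\T\in\mathcal P$.

Iterating and passing to the limit gives $\pi\in\mathcal P$. But $\bar M_2=\pi$, so $1=\Phi(\pi)\le M_2(\Phi)\le1/2$, a contradiction.
\end{proof}

The corollary contains the three explicit conditions of \cite[Section 3.2]{DY}. A recoverable state is the case of (i) in which $A$ is a point; under (L1), any $A$ of $d$-diameter less than $1/\alpha$ will do. The other two conditions are cases of (ii) with $\varphi$ a point mass.

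For a non-compact example, let $X_{n+1}=\theta X_n+\xi_{n+1}$ on $\mathbb R$, where $0<\theta<1$ and the $\xi_n$ are i.i.d.\ and integrable, possibly discrete. Let $Y_n$ be $h(X_n)$ plus independent noise uniform on $[-1,1]$, where $h$ is Lipschitz and $\sup h-\inf h<2$. Then (L2), Assumption~\ref{B} and (ii) hold, so the filter is geometrically ergodic.

\subsection{Sharpness}

\begin{example}[The constant $1/2$]\label{ex1}
This is a form of Kaijser's example \cite{Ka75}. Let $X_n=(\xi_n,e_n)\in\{0,1\}^2$, where the $e_n$ are independent fair bits and $\xi_n=\xi_{n-1}+e_n \pmod 2$. Let $Y_n=e_n$. For the discrete metric, (L1) holds with $\alpha=2$, so $D=d$ and $W=\frac12\|\cdot\|_{TV}$.

Put $z_{t,e}=((1-t)\delta_0+t\delta_1)\otimes\delta_e$. From a prior with $z(\xi=1)=t$, the filter moves to $z_{t,0}$ or $z_{1-t,1}$ with equal probabilities. Thus $\min\{t,1-t\}$ is conserved, and there are infinitely many invariant measures. Yet every $\Rc(z)$ contains some $z_{t,0}$ with $t\le1/2$, so the infimum in \eqref{half} never exceeds $1/2$.
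\end{example}

\begin{example}[The exponent $\beta=1$]
Keep the signal of Example~\ref{ex1}. Besides $e_n$, observe a bit that equals $\xi_n$ with probability $2/3$. From any prior the filter can move to some $z_{t,e}$ with $t\le1/2$. Each further observation $(0,0)$ has positive probability and halves the odds $t/(1-t)$. So $z_{0,0}$ is reachable. The signal is aperiodic because $X_2$ is uniform, and Theorem~\ref{thm3} applies.

Let $f(z)=\min\{z(\xi=0),z(\xi=1)\}$, so that $[f]_1=1$. Let $p_i(y)$ be the probability that $Y_1^n=y$ when $\xi_0=i$. Then $p_1\le2^np_0$, and for $t/(1-t)\le2^{-n}$,
\[
\eta^nf(z_{t,0})=\sum_y\min\{(1-t)p_0(y),\,tp_1(y)\}=t .
\]
Since $W(z_{t,0},z_{0,0})=t$, we get $[\eta^nf]_1\ge1$ for all $n$. Hence Theorem~\ref{thm3}(ii) fails for $\beta=1$.
\end{example}

\begin{example}[Equal observations cannot be replaced by close ones]
Let $\X=[-1,1]^2$ with $d((u,v),(u',v'))=\frac12|u-u'|+|v-v'|$. Let $X_n=(\xi_{n-1},\xi_n)$, with $\xi_n$ i.i.d.\ uniform on $[-1,1]$, and let $Y_n=(\xi_{n-1}\xi_n,|\xi_n|)$. Then $\T$ contracts $W_1$ by the factor $1/2$, and $\Q$ is Lipschitz in the Wasserstein distance.

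The state $\delta_{(0,0)}$ is reachable, because $|\xi_1|$ and $|\xi_2|$ are observed and can be arbitrarily small. However, for $X$ uniform on $\X$, the laws of $\delta_X$ and of $\frac12(\delta_X+\delta_{-X})$ are both invariant. Indeed, $Y_1$ and $X_0$ determine $X_1$ when $\xi_0\neq0$, and the model is symmetric under $x\mapsto-x$.
\end{example}

\section{Proofs of the Main Theorems}

Assumption~\ref{A} is in force throughout. Lipschitz constants of functions on $\X$ refer to $D$.

\subsection{Uniform continuity}

Replace $\Gamma(\cdot\mid x,x')$ by zero whenever $D(x,x')=1$. Property (i) of Assumption~\ref{A} is preserved. Regarding $D$ as a function of $(x_1,x_1')$, we now have
\[
\Gamma D\le\theta D,\qquad \Gamma(1-D)\ge1-D .
\]
This is trivial where $D=1$. Where $D<1$, it follows from (ii), (iii) and $\gamma d=(1-\theta)D$.

Let $\Gamma^n$ be the kernel from $\X^2$ to $\X^2\times\Y^n$ obtained by iterating $\Gamma$ and recording the observations. Let $e_n=1-\Gamma^n1$ be its missing mass. By induction,
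\begin{equation}\label{gam}
\Gamma^nD\le\theta^nD,\qquad e_n+\Gamma^nD\le D .
\end{equation}
By (i), the laws of $(X_n,Y_1^n)$ under $\PP^x$ and $\PP^{x'}$ are the two corresponding marginals of $\Gamma^n(\cdot\mid x,x')$ plus nonnegative \emph{residuals}, each of mass $e_n(x,x')$.

\begin{lemma}\label{lem:reg}
Let $\mu,\nu\in\Z$ and $n\ge1$. If $g:\X\times\Y^n\to[0,1]$ is Borel and $\ell$-Lipschitz in its first argument, then
\begin{equation}\label{reg1}
|\E^\mu g(X_n,Y_1^n)-\E^\nu g(X_n,Y_1^n)|\le\big(1+(\ell-1)^+\theta^n\big)W(\mu,\nu).
\end{equation}
Moreover,
\begin{equation}\label{reg2}
W(\mu\T,\nu\T)\le W(\mu,\nu),\qquad \tfrac12\|\Po_n^\mu-\Po_n^\nu\|_{TV}\le W(\mu,\nu),\qquad S_n(\mu,\nu)\le2W(\mu,\nu),
\end{equation}
and for $0<\beta\le1$ and $[f]_\beta<\infty$,
\begin{equation}\label{reg3}
|\eta^nf(\mu)-\eta^nf(\nu)|\le[f]_\beta\,S_{n,\beta}(\mu,\nu)+(\osc f)\,W(\mu,\nu).
\end{equation}
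In particular $[\eta^nf]_1\le3[f]_1$, and both $\T$ and $\eta$ are weak Feller.
\end{lemma}

\begin{proof}
For point masses, the left side of \eqref{reg1} is at most $\ell\,\Gamma^nD+e_n$. Apply \eqref{gam} and integrate over an optimal coupling of $\mu$ and $\nu$. This proves \eqref{reg1}. Taking $g$ to depend on one argument only gives the first two bounds in \eqref{reg2}.

Let $p,q$ be densities of $\Po_n^\mu,\Po_n^\nu$ with respect to a common measure. Given $\varepsilon>0$, choose $h_y\in H_0$ measurably in $y\in\Y^n$ so that $Z_n^\mu(h_y)-Z_n^\nu(h_y)\ge W(Z_n^\mu,Z_n^\nu)-\varepsilon$. We have
\[
(p\wedge q)\big(Z_n^\mu(h_y)-Z_n^\nu(h_y)\big)\le pZ_n^\mu(h_y)-qZ_n^\nu(h_y)+(q-p)^+ .
\]
Integrating and using \eqref{reg1} with $g(x,y)=h_y(x)$ gives $S_n\le2W+\varepsilon$.

Finally, \eqref{reg3} follows by writing $p=p\wedge q+(p-q)^+$ and $q=p\wedge q+(q-p)^+$.
\end{proof}

\subsection{The threshold $1/2$}

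Let $\Fc$ be the class of functions $f(z)=\max_{i\le k}z(h_i)$, where $k$ is finite and the $h_i:\X\to[0,1]$ are Lipschitz.

This class determines laws on $\Z$. Indeed, its linear span is a vector lattice containing the constants. The span therefore contains the functions $\min\{1,\,j\min_i(z(h_i)-t_i)^+\}$. As $j\to\infty$, these increase to the indicators of the sets $\{z:z(h_i)>t_i,\ i\le k\}$, which form a generating $\pi$-system.

For $f\in\Fc$ we have
\[
\eta^nf(z)=\sup_a\E^zh_{a(Y_1^n)}(X_n),
\]
where $a$ ranges over Borel maps $\Y^n\to\{1,\dots,k\}$. By \eqref{reg1},
\begin{equation}\label{lip1}
\limsup_{n\to\infty}\,[\eta^nf]_1\le1,
\end{equation}
however large the Lipschitz constants of the $h_i$ are. Also, $\eta^nf$ is a supremum of functionals of the form $z\mapsto z(g)$. Hence, for every law $M$ on $\Z$,
\begin{equation}\label{jensen}
\eta^nf(\bar M)\le M(\eta^nf)\le\int\eta^nf(\delta_x)\,\bar M(dx).
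\end{equation}

Let $\pi$ be $\T$-invariant, and let $(X_n,Y_n)_{n\in\mathbb Z}$ be the stationary model with $X_0\sim\pi$. Put
\[
\Yc_n=\sigma(Y_j:j\le n),\qquad \Gc_n=\bigcap_{k\le n}\big(\Yc_n\vee\sigma(X_j:j\le k)\big).
\]
Let $Z_n^-=\PP(X_n\in\cdot\mid\Yc_n)$ and $Z_n^+=\PP(X_n\in\cdot\mid\Gc_n)$, and let $M^\pm$ be the law of $Z_0^\pm$.

\begin{lemma}\label{lem:kunita}
The measures $M^\pm$ are $\eta$-invariant and have barycenter $\pi$. Moreover,
\begin{equation}\label{limits}
\eta^n(\cdot\mid\pi)\to M^-,\qquad\int\eta^n(\cdot\mid\delta_x)\,\pi(dx)\to M^+\qquad\text{weakly}.
\end{equation}
If $M^+=M^-$, there is no other invariant measure with barycenter $\pi$. Finally, $Z_{n+1}^+=F(Z_n^+,Y_{n+1})$ almost surely.
\end{lemma}

\begin{proof}
The conditional law of $X_0$ given $Y_{-n+1}^0$ has distribution $\eta^n(\cdot\mid\pi)$. Its conditional law given $\Yc_0\vee\sigma(X_j:j\le-n)$ has distribution $\int\eta^n(\cdot\mid\delta_x)\pi(dx)$. Martingale and reverse martingale convergence give \eqref{limits}. The weak Feller property gives invariance, and the tower property gives the barycenters.

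If $M$ is invariant and $\bar M=\pi$, then \eqref{jensen} and \eqref{limits} give $M^-(f)\le M(f)\le M^+(f)$ for $f\in\Fc$. This proves the uniqueness claim.

Given $\Gc_0$, the pair $(X_1,Y_1)$ has law $\int P(\cdot\mid x)Z_0^+(dx)$. So $F(Z_0^+,Y_1)$ is the conditional law of $X_1$ given $\Gc_0\vee\sigma(Y_1)\subset\Gc_1$, and its distribution is $M^+\eta=M^+$. For $h\in H_0$, the variable $F(Z_0^+,Y_1)(h)$ is thus a conditional expectation of $Z_1^+(h)$ with the same second moment. Hence the two are equal almost surely.
\end{proof}

\begin{lemma}\label{lem:guess}
Suppose that $\pi$ is the only invariant measure of $\T$ and that $M^+\ne M^-$. Then for every $\varepsilon>0$ there is $f\in\Fc$ with $M^+(f)\ge1-3\varepsilon$ and $M^-(f)\le\frac12+3\varepsilon$.
\end{lemma}

\begin{proof}
We construct a guessing problem that can almost be solved by an observer who knows $Z^+$, and that an observer who knows only $Z^-$ gets wrong about half of the time or more. The stationary model is ergodic because $\pi$ is unique.

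\emph{Step 1: the conditional law of $Z_0^+$ given $\Yc_0$ has no atom of mass greater than $1/2$.}
Let $\varrho_n$ be the conditional law of $Z_n^+$ given $\Yc_n$, and let $\varrho'$ be that of $Z_0^+$ given $\Yc_1$. Put $w_n=\varrho_n\{Z_n^+\}$ and $w'=\varrho'\{Z_0^+\}$. By Lemma~\ref{lem:kunita}, $\varrho_1$ is the image of $\varrho'$ under $F(\cdot,Y_1)$, so $w'\le w_1$. Conditioning on $\Yc_0$ and on $\Yc_1$ gives
\[
\E\sum_\zeta\varrho_0\{\zeta\}^2=\E w_0=\E\sum_\zeta\varrho_0\{\zeta\}\varrho'\{\zeta\},\qquad
\E\sum_\zeta\varrho'\{\zeta\}^2=\E w'\le\E w_1=\E w_0 .
\]
Therefore $\E\sum_\zeta(\varrho'\{\zeta\}-\varrho_0\{\zeta\})^2\le0$, and so $w_0=w'\le w_1$ almost surely. By stationarity $w_0=w_1$, and by ergodicity $w_0$ equals a constant $w$.

If $w=0$, then $\varrho_0$ has no atoms. If $w>0$, then $\varrho_0$ is uniform on $1/w$ points. If $w=1$, then $Z_0^+$ is $\Yc_0$-measurable up to null sets and equals $Z_0^-$, which is excluded. This proves the claim.

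\emph{Step 2: a label that is hard to guess.}
Take a refining sequence of finite Borel partitions of $\Z$ that separates points. The largest $\varrho_0$-mass of a cell decreases to a limit. By K\"onig's lemma there is a nested sequence of cells whose masses are at least this limit. Their intersection has at most one point, so the limit is at most $1/2$. By dominated convergence there is a Borel map $s:\Z\to\{1,\dots,k\}$ such that $I=s(Z_0^+)$ satisfies
\begin{equation}\label{hard}
\E\max_i\PP(I=i\mid\Yc_0)\le\tfrac12+\varepsilon .
\end{equation}

\emph{Step 3: the label is nearly a function of $(X_{-n},Y_{-n+1}^0)$.}
By martingale convergence,
\[
\PP(I=i\mid X_{-n},\dots,X_0,\,Y_{-n+1}^0)\to\1_{\{I=i\}} .
\]
By Lemma~\ref{lem:kunita}, $I$ is a function of $Z_{-n}^+$ and $Y_{-n+1}^0$. Given $X_{-n}$, the variable $Z_{-n}^+$ is independent of $(X_j,Y_j)_{j>-n}$. So the conditional probability above depends only on $(X_{-n},Y_{-n+1}^0)$. Hence there are $n$ and a Borel map $\psi:\X\times\Y^n\to\{1,\dots,k\}$ such that $\hat I=\psi(X_{-n},Y_{-n+1}^0)$ satisfies $\PP(\hat I\ne I)\le\varepsilon$.

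\emph{Step 4: the value of the guessing problem.}
Define
\[
g(z)=\E^z\max_i\PP^z\big(\psi(X_0,Y_1^n)=i\mid Y_1^n\big).
\]
Given $\Gc_{-n}$, the pair $(X_{-n},Y_{-n+1}^0)$ is distributed as $(X_0,Y_1^n)$ under the prior $Z_{-n}^+$. The same holds for $\Yc_{-n}$ and $Z_{-n}^-$. Since $I$ is measurable for $\Gc_{-n}\vee\sigma(Y_{-n+1}^0)$, and by \eqref{hard}, we obtain
\begin{align*}
M^+(g)&=\E\max_i\PP\big(\hat I=i\mid\Gc_{-n}\vee\sigma(Y_{-n+1}^0)\big)\ge\PP(\hat I=I)\ge1-\varepsilon,\\
M^-(g)&=\E\max_i\PP(\hat I=i\mid\Yc_0)\le\tfrac12+2\varepsilon .
\end{align*}

It remains to approximate $g$ by a member of $\Fc$. We have $g(z)=\sup_az(h_a)$, where $h_a(x)=\PP^x(\psi(x,Y_1^n)=a(Y_1^n))$ and $a:\Y^n\to\{1,\dots,k\}$ is Borel. The supremum is unchanged if we use only the countably many $a$ whose level sets lie in a fixed countable generating algebra. By monotone convergence, we can keep finitely many $a$ and change $M^\pm(g)$ by at most $\varepsilon$.

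Now replace each remaining $h_a$ by a Lipschitz function $h_a':\X\to[0,1]$, with $\sum_a\pi(|h_a-h_a'|)\le\varepsilon$. Since $M^\pm$ have barycenter $\pi$, this changes the two integrals by at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
We first find invariant measures $M_1,M_2$ and functions $f_j\in\Fc$ with
\[
M_1(f_j)\to1,\qquad\limsup_jM_2(f_j)\le\tfrac12 .
\]
If $\T$ has only one invariant measure, then $M^+\ne M^-$ by Lemma~\ref{lem:kunita}, and Lemma~\ref{lem:guess} applies. Otherwise $\T$ has two mutually singular invariant measures $\pi_1,\pi_2$, namely the normalized positive and negative parts of the difference of two distinct ones. By Lemma~\ref{lem:kunita} they are the barycenters of invariant measures $M_1,M_2$. Take $f_j(z)=z(h_j)$, with Lipschitz $h_j:\X\to[0,1]$ such that $\pi_1(h_j)\to1$ and $\pi_2(h_j)\to0$.

By \eqref{lip1} we can choose $N_j$ so that
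\[
\Phi_j=\frac1j\sum_{n=N_j+1}^{N_j+j}\eta^nf_j
\]
satisfies $[\Phi_j]_1\le1+1/j$. We have $0\le\Phi_j\le1$, $|\eta\Phi_j-\Phi_j|\le1/j$ and $M_i(\Phi_j)=M_i(f_j)$. By \eqref{jensen}, $\Phi_j$ satisfies (ii). Since $\Z$ is separable, a subsequence converges pointwise. By dominated convergence its limit satisfies (i)--(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The statement on existence follows from Lemma~\ref{lem:kunita} and by taking barycenters. Suppose that there are several invariant measures, and take $\Phi,M_1,M_2$ from Proposition~\ref{prop:sep}.

Along the filter chain started from $M_i$, the values of $\Phi$ form a bounded stationary martingale. Its increments have second moment zero, so it is almost surely constant in time. As $\Phi$ is continuous, it follows that for $M_i$-almost every $z$ we have $\Phi=\Phi(z)$ on $\Rc(z)$.

We can therefore choose $z,z'$ with $\Phi=1$ on $\Rc(z)$ and $\Phi\le1/2$ on $\Rc(z')$. Since $[\Phi]_1\le1$, these two sets are at distance at least $1/2$. This contradicts \eqref{half}.
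\end{proof}

\subsection{From unique ergodicity to exponential stability}\label{sec:stab}

From now on Assumption~\ref{B} also holds. Put $U=\sqrt V$, $B=b/(1-\lambda)$ and $\Z_R=\{z\in\Z:z(U)\le R\}$. Then
\begin{equation}\label{drift}
\T^nV\le\lambda^nV+B,\qquad\T^nU\le\lambda^{n/2}U+\sqrt B .
\end{equation}
Every $\T$-invariant $\pi$ satisfies $\pi(V)\le B$, because $\pi(V\wedge k)\le\pi((\lambda^nV+B)\wedge k)$ for all $n,k$. We write $\bar\eta^N=N^{-1}\sum_{n=1}^N\eta^n$.

\begin{lemma}\label{lem:tight}
If $z_k\in\Z_R$ and $n_k\to\infty$, then the sequences $z_k\T^{n_k}$, $\eta^{n_k}(\cdot\mid z_k)$ and $\bar\eta^{n_k}(\cdot\mid z_k)$ are tight. Every limit point of the last sequence is $\eta$-invariant.
\end{lemma}

\begin{proof}
For $z\in\Z_R$ we have $z(V>R')\le R/\sqrt{R'}$. So for each $\varepsilon>0$, Assumption~\ref{B} gives a compact $K$ with
\[
\limsup_n\sup_{z\in\Z_R}z\T^n(\X\setminus K^\varepsilon)<\varepsilon .
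\]
The same bound holds for Ces\`aro averages. After enlarging $K$ to handle finitely many initial terms, the criterion \cite[Theorem 3.2.2]{EK} shows that $z_k\T^{n_k}$ and $n_k^{-1}\sum_{n=1}^{n_k}z_k\T^n$ are tight.

Laws on $\Z$ with tight barycenters are tight. Indeed, if $K_j$ is compact and $\bar M(\X\setminus K_j)\le\varepsilon4^{-j}$ for all $j\ge1$, then $M$ gives mass at least $1-\varepsilon$ to the compact set $\{z:z(\X\setminus K_j)\le2^{-j}\text{ for all }j\}$. The last assertion follows from the weak Feller property.
\end{proof}

\begin{lemma}\label{lem:ces}
If the filter is uniquely ergodic, then for every $R$,
\[
\lim_{N\to\infty}\ \sup_{\mu,\nu\in\Z_R}\ \frac1N\sum_{n=1}^NS_n(\mu,\nu)=0 .
\]
\end{lemma}

\begin{proof}
Let $h\in H_0$ and $f(z)=z(h)^2$. If $p,q$ are densities of $\Po_n^\mu,\Po_n^\nu$ with respect to $m$, the filter with prior $(\mu+\nu)/2$ is $(pZ_n^\mu+qZ_n^\nu)/(p+q)$. Therefore
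\begin{align}
\frac{\eta^nf(\mu)+\eta^nf(\nu)}2-\eta^nf\Big(\frac{\mu+\nu}2\Big)
&=\int\frac{pq}{2(p+q)}\big(Z_n^\mu(h)-Z_n^\nu(h)\big)^2dm\notag\\
&\ge\frac14\int(p\wedge q)\big(Z_n^\mu(h)-Z_n^\nu(h)\big)^2dm.\label{var}
\end{align}

Take $\mu_k,\nu_k\in\Z_R$ and $N_k\to\infty$. Let $J_k$ be the average over $1\le n\le N_k$ of the images of $\Po_n^{\mu_k}\wedge\Po_n^{\nu_k}$ under $(Z_n^{\mu_k},Z_n^{\nu_k})$. We must show that $J_k(W)\to0$.

The marginals of $J_k$ are dominated by $\bar\eta^{N_k}(\cdot\mid\mu_k)$ and $\bar\eta^{N_k}(\cdot\mid\nu_k)$, so $(J_k)$ is tight. By Lemma~\ref{lem:tight} and uniqueness, the Ces\`aro averages started from $\mu_k$, $\nu_k$ and $(\mu_k+\nu_k)/2$ all converge to the same measure. Averaging \eqref{var} shows that every limit point $J$ of $(J_k)$ satisfies $\int(z(h)-z'(h))^2J(dz,dz')=0$ for all $h\in H_0$. Hence $J(W)=0$. Since $W$ is bounded and continuous, $J_k(W)\to0$.
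\end{proof}

\begin{proposition}\label{prop:contr}
Suppose that the filter is uniquely ergodic, and let $\beta\in(0,1)$. There are $C<\infty$ and $r\in(0,1)$ such that for all $\mu,\nu\in\Z$ and $n\ge1$,
\begin{align}
S_{n,\beta}(\mu,\nu)&\le Cr^n\big(\mu(U)+\nu(U)\big),\label{c1}\\
S_{n,\beta}(\mu,\nu)&\le Cr^n\,W(\mu,\nu)^\beta\qquad\text{if }V\equiv1.\label{c2}
\end{align}
\end{proposition}

\begin{proof}
We prove both bounds together. For \eqref{c1} we use the costs
\[
c_n(x,x')=\big[D(x,x')\,(\T^nV(x)+\T^nV(x'))\big]^{1/2},\qquad n\ge0,
\]
and for \eqref{c2} we use $c_n=D$. Put $c=c_0$. In Steps 1--4, the letter $C$ denotes constants that depend only on $\beta,\lambda,b$. In both cases, \eqref{drift} gives
\begin{equation}\label{cost}
D\le c,\qquad c_n\le Cc,\qquad c_n(x,x')\le\lambda^{n/2}\big(U(x)+U(x')\big)+C\sqrt{D(x,x')} .
\end{equation}

\emph{Step 1: a functional of two unnormalized filters.}
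Let $\Mc$ be the space of signed measures $v$ on $\X$ with $|v|(U)<\infty$. For a nonnegative measure $\kappa$ on $\X^2$ with marginals $\kappa_1,\kappa_2\in\Mc$, write $\partial\kappa=\kappa_1-\kappa_2$. Define a seminorm on $\Mc$ by
\[
\|v\|=\inf\{\kappa(c)+|w|(U):\ v=\partial\kappa+w\}.
\]
For $\mu,v\in\Mc$ with $\mu\ge0$, put
\[
\Psi(\mu,v)=\mu(U)^{1-\beta}\inf_{t\in\mathbb R}\|v-t\mu\|^\beta,\qquad
G(\mu,v)=\mu(U)^{1-\beta}\,|v|(U)^\beta .
\]
Then $\Psi\le G$. The function $\Psi$ is an infimum of a Borel function over a Borel parameter, so it is universally measurable \cite[Proposition 7.47]{BS}.

For $v\in\Mc$ and a given $n$, define the unnormalized filter $v_y\in\Mc$, $y\in\Y^n$, by
\[
\int v(dx)\,\PP^x(X_n\in dx',\,Y_1^n\in dy)=v_y(dx')\,m(dy).
\]
Here $m$ is any finite measure that dominates the observation laws of the absolute values of the finitely many measures under consideration. The map $v\mapsto v_y$ is linear up to $m$-null sets. For $\mu\in\Z$ we have $\mu_y=p(y)Z_n^\mu$, where $p=d\Po_n^\mu/dm$. Put
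\[
\Psi_n(\mu,v)=\int\Psi(\mu_y,v_y)\,m(dy),\qquad G_n(\mu,v)=\int G(\mu_y,v_y)\,m(dy).
\]

The functions $\Psi$ and $G$ are positively homogeneous of degree $1-\beta$ in $\mu$ and of degree $\beta$ in $v$. So $\Psi_n$ and $G_n$ do not depend on $m$, and they have the same homogeneity. In the variable $v$, both $\Psi$ and $\Psi_n$ are even, subadditive, and unchanged when a multiple of $\mu$ is added. We also have
\begin{equation}\label{semi}
\Psi_{n+k}(\mu,v)=\int_{\Y^n}\Psi_k(\mu_y,v_y)\,m(dy).
\end{equation}
To see this, use the observation law of $\mu+|v|$ on $\Y^{n+k}$ as the dominating measure, and disintegrate it as $m(dy)\,m(dy'\mid y)$. With $m(\cdot\mid y)$ as the dominating measure for the last $k$ observations, the Markov property gives $(v_y)_{y'}=v_{(y,y')}$ almost everywhere, and likewise for $\mu$.

\emph{Step 2: boundedness.}
Integrate $\Gamma^n$ and its two residuals against $\kappa$, and disintegrate with respect to $y\in\Y^n$. This gives nonnegative measures $\kappa^y$ on $\X^2$ and $\sigma^y,\tilde\sigma^y$ on $\X$ such that
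\begin{equation}\label{dec}
\begin{gathered}
(\partial\kappa)_y=\partial\kappa^y+\sigma^y-\tilde\sigma^y,\\
\int\kappa^y(c)\,m(dy)\le\theta^{n/2}\kappa(c_n),\qquad
\int(\sigma^y+\tilde\sigma^y)(U)\,m(dy)\le2\kappa(c_n).
\end{gathered}
\end{equation}
When $c_n=D$ and $U\equiv1$, the two bounds follow directly from \eqref{gam}. In the other case they follow from \eqref{gam} and the Cauchy--Schwarz inequality. Indeed,
\[
\Gamma^nc\le(\Gamma^nD)^{1/2}\big(\T^nV(x)+\T^nV(x')\big)^{1/2}\le\theta^{n/2}c_n,
\]
and the integrals of $U$ against the residuals are at most $(e_n\T^nV(x))^{1/2}$ and $(e_n\T^nV(x'))^{1/2}$, where $e_n\le D$.

By \eqref{drift}, \eqref{cost} and \eqref{dec}, we have $\int\|v_y\|\,m(dy)\le C\|v\|$. For every $t$, H\"older's inequality gives
\begin{equation}\label{hold}
\Psi_n(\mu,v)\le\mu(\T^nU)^{1-\beta}\Big(\int\|(v-t\mu)_y\|\,m(dy)\Big)^\beta .
\end{equation}
Together with \eqref{semi}, this yields
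\begin{equation}\label{bdd}
\Psi_n\le C\Psi,\qquad\Psi_{n+k}\le C\Psi_n\qquad\text{for all }n,k .
\end{equation}

\emph{Step 3: decay for nonnegative measures.}
Let $\omega_n$ be the least constant such that $\Psi_n(\mu,\nu)\le\omega_nG(\mu,\nu)$ for all nonnegative $\mu,\nu\in\Mc$. We claim that $\omega_n\to0$. By homogeneity it suffices to consider probability measures, for which $G\ge1$.

Fix $\varepsilon>0$. By H\"older's inequality and \eqref{drift},
\[
G_n(\mu,\nu)\le\Big(\lambda^{n/2}+\frac{\sqrt B}{\mu(U)}\Big)^{1-\beta}\Big(\lambda^{n/2}+\frac{\sqrt B}{\nu(U)}\Big)^{\beta}G(\mu,\nu).
\]
Thus $\Psi_n\le G_n\le CG$, and there are $R\ge1$ and $k_0$ such that
\begin{equation}\label{far}
\Psi_n(\mu,\nu)\le\varepsilon G(\mu,\nu)\qquad\text{if }n\ge k_0\text{ and }(\mu,\nu)\notin\Z_R^2 .
\end{equation}

For $\mu,\nu\in\Z_R$, write $\nu-\mu=\partial\kappa$ with $\kappa$ an optimal coupling for $W$. Then \eqref{hold} with $t=1$, together with \eqref{dec} and \eqref{cost}, gives
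\[
\Psi_k(\mu,\nu)\le CR^{1-\beta}\big(\lambda^{k/2}R+\sqrt{W(\mu,\nu)}\big)^\beta .
\]
Fix $k\ge k_0$ and $\delta>0$ so that this is at most $\varepsilon$ whenever $W(\mu,\nu)\le\delta$. On $\Z_R^2$ we always have $\Psi_k\le CR$. Combining the three cases, we get for all probability measures $\mu,\nu\in\Mc$
\begin{equation}\label{three}
\Psi_k(\mu,\nu)\le\varepsilon G(\mu,\nu)+CR\,\1_{\{W(\mu,\nu)>\delta\}} .
\end{equation}

Let $\beta_*=\min\{\beta,1-\beta\}$. For $p,q\ge0$ and $a\ge1$,
\[
p^{1-\beta}q^\beta\le a\,(p\wedge q)+a^{-\beta_*}(p+q),
\]
as one sees by distinguishing whether $p\vee q\le a\,(p\wedge q)$. Now insert \eqref{three} into \eqref{semi}, with $p,q$ the densities of $\Po_n^\mu,\Po_n^\nu$. By homogeneity,
\begin{align*}
\Psi_{n+k}(\mu,\nu)&\le\varepsilon G_n(\mu,\nu)+CR\int p^{1-\beta}q^\beta\,\1_{\{W(Z_n^\mu,Z_n^\nu)>\delta\}}\,dm\\
&\le C\varepsilon G(\mu,\nu)+CR\Big(\frac a\delta\,S_n(\mu,\nu)+2a^{-\beta_*}\Big).
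\end{align*}
Choose $a$ with $2Ra^{-\beta_*}\le\varepsilon$. By Lemma~\ref{lem:ces} there is $N$ such that each pair $\mu,\nu\in\Z_R$ has some $n\le N$ with $Ra\,S_n(\mu,\nu)\le\varepsilon\delta$. By \eqref{bdd}, we then have $\Psi_j\le C\varepsilon G$ on $\Z_R^2$ for all $j\ge N+k$. With \eqref{far}, this gives $\limsup_j\omega_j\le C\varepsilon$. The claim follows because $C$ does not depend on $\varepsilon$.

\emph{Step 4: contraction.}
Let $v=t\mu+\partial\kappa+w$. Splitting $w$ into its positive and negative parts gives
\[
\Psi_{2n}(\mu,w)\le2\omega_{2n}\,\mu(U)^{1-\beta}\,|w|(U)^\beta .
\]
For $\partial\kappa$ we use the decomposition \eqref{dec} at time $n$. The coupled part has contracted by then, and Step 3 applies to the residuals over the next $n$ steps. By \eqref{semi}, \eqref{bdd} and H\"older's inequality,
\begin{align*}
\Psi_{2n}(\mu,\partial\kappa)
&\le\int\mu_y(U)^{1-\beta}\Big(C\kappa^y(c)^\beta+\omega_n\sigma^y(U)^\beta+\omega_n\tilde\sigma^y(U)^\beta\Big)m(dy)\\
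&\le C\big(\theta^{n\beta/2}+\omega_n\big)\,\mu(U)^{1-\beta}\kappa(c)^\beta .
\end{align*}
Add the two bounds and take the infimum over $t,\kappa,w$. This gives
\[
\Psi_{2n}\le C\big(\theta^{n\beta/2}+\omega_n+\omega_{2n}\big)\Psi .
\]

\emph{Step 5: conclusion.}
By Steps 3 and 4, $\Psi_{n_0}\le\frac12\Psi$ for some $n_0$. Then \eqref{semi} and \eqref{bdd} give $\Psi_n\le Cr^n\Psi$ for all $n$, with $r=2^{-1/n_0}$.

Let $\mu,\nu\in\Z\cap\Mc$, let $h\in H_0$, and put $g=h-\mu(h)$. Then $|g|\le1\le U$ and $|g(x)-g(x')|\le c(x,x')$. So for every $t$,
\[
\nu(h)-\mu(h)=(\nu-t\mu)(g)\le\|\nu-t\mu\| .
\]
Hence $W(\mu,\nu)^\beta\le\Psi(\mu,\nu)$. Applying this to the filters at time $n$ gives
\[
S_{n,\beta}(\mu,\nu)\le\int p^{1-\beta}q^\beta\,\Psi(Z_n^\mu,Z_n^\nu)\,dm=\Psi_n(\mu,\nu)\le Cr^n\Psi(\mu,\nu).
\]
Now \eqref{c1} follows from $\Psi\le G\le\mu(U)+\nu(U)$; it is trivial if $\mu$ or $\nu$ is not in $\Mc$. When $V\equiv1$ and $c=D$, we have $\Psi(\mu,\nu)\le\|\nu-\mu\|^\beta\le W(\mu,\nu)^\beta$, which gives \eqref{c2}.
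\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By Lemma~\ref{lem:tight}, $\eta$ has an invariant measure. So (a) implies (c) by Theorem~\ref{thm1}. We have already seen that (b) implies (a).

\emph{(c) implies (b).} Let $M_*$ be the invariant measure. By Lemma~\ref{lem:tight}, $\bar\eta^N(\cdot\mid z)\to M_*$ for $z\in\bigcup_R\Z_R$. This set is dense and $[\eta^nf]_1\le3[f]_1$, so the convergence holds for all $z$. By the Portmanteau theorem, every point of $\supp M_*$ is topologically reachable.

\emph{(c) implies (d).} By Lemma~\ref{lem:kunita}, $\bar M_*$ is the only invariant measure of $\T$. The bound follows from \eqref{c1}, since $S_n\le S_{n,1/2}$ and $U\le V$.

\emph{(d) implies (c).} Let $\pi$ be the invariant measure of $\T$. By Lemma~\ref{lem:kunita} it suffices to prove that $M^+=M^-$. Let $[f]_1\le1$ and $\varepsilon>0$. Partition $\X$, up to a $\pi$-null set, into countably many Borel sets $A_i$ of $D$-diameter at most $\varepsilon$ and mass $a_i=\pi(A_i)>0$. Put $\pi_i=\pi(\cdot\mid A_i)$.

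For $x\in A_i$ we have $|\eta^nf(\delta_x)-\eta^nf(\pi_i)|\le3\varepsilon$. Since $a_i\Po_n^{\pi_i}\le\Po_n^{\pi_i}\wedge\Po_n^\pi$, we also have
\[
\Big|\sum_ia_i\eta^nf(\pi_i)-\eta^nf(\pi)\Big|\le\sum_ia_i\,\E^{\pi_i}W(Z_n^{\pi_i},Z_n^\pi)\le\sum_i\min\{a_i,S_n(\pi_i,\pi)\}.
\]
The right side tends to zero by (d) and dominated convergence, because $\pi(V)<\infty$. By \eqref{limits}, $|M^+(f)-M^-(f)|\le3\varepsilon$. Hence $M^+=M^-$.
\end{proof}

\subsection{Geometric ergodicity}\label{sec:geo}

\begin{proof}[Proof of Theorem~\ref{thm3}]
If $\eta^n(\cdot\mid\delta_x)\to M_*$ for all $x$, then taking barycenters shows that the signal is aperiodic. Assume from now on that it is aperiodic. Its limit law is then $\pi=\bar M_*$.

\emph{Step 1: uniform convergence on $\Z_R$.}
We show that for every $R$,
\begin{equation}\label{unif}
\varepsilon_n(R):=\sup_{z\in\Z_R}\WW(\eta^n(\cdot\mid z),M_*)\to0 .
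\end{equation}
Let $z_k\in\Z_R$ and $n_k\to\infty$, and put $j_k=\lfloor n_k/2\rfloor$. By Lemma~\ref{lem:tight}, every subsequence has a further subsequence along which $z_k\T^{j_k}$ converges to some $z$. Along it, by \eqref{reg2} and aperiodicity,
\[
W(z_k\T^{n_k},\pi)\le W(z_k\T^{j_k},z)+W(z\T^{n_k-j_k},\pi)\to0 .
\]
Thus $z_k\T^{n_k}\to\pi$, and likewise $z_k\T^{n_k-l}\to\pi$ for each fixed $l$. For $f\in\Fc$, inequality \eqref{jensen} gives
\[
\eta^lf(z_k\T^{n_k-l})\le\eta^{n_k}f(z_k)\le\int\eta^lf(\delta_x)\,(z_k\T^{n_k-l})(dx).
\]
Let $k\to\infty$ and then $l\to\infty$. By \eqref{limits} and $M^\pm=M_*$, we get $\eta^{n_k}f(z_k)\to M_*(f)$. Since $\eta^{n_k}(\cdot\mid z_k)$ is tight and $\Fc$ determines laws, \eqref{unif} follows. By density and Lemma~\ref{lem:reg}, $\eta^n(\cdot\mid z)\to M_*$ for every $z\in\Z$.

\emph{Step 2: a renewal inequality.}
Put $L(z)=z(U)^{1/2}\ge1$. Write $f_n=\eta^nf-M_*(f)$, and let
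\[
u_n=\sup\{|f_n(z)|/L(z):\ [f]_1\le1,\ L(z)<\infty\}\le1 .
\]
By \eqref{drift}, $\eta^lL\le\lambda^{l/4}L+B^{1/4}$. Fix $R$ and $l_0\ge1$ such that $\eta^lL\le L/4$ outside $\Z_R$ for all $l\ge l_0$. Let $l\ge l_0$ and $[f]_1\le1$. For $z\notin\Z_R$ with $L(z)<\infty$, we then have
\begin{equation}\label{out}
|f_{n+l}(z)|\le\tfrac14u_nL(z).
\end{equation}

Now let $z\in\Z_R$. Draw $(Z_0,Z_0')$ from an optimal coupling of $\eta^l(\cdot\mid z)$ and $M_*$. At each step, draw two observations from a maximal coupling of $\Po_1^{Z_k}$ and $\Po_1^{Z_k'}$, and update each filter with its own observation. Each coordinate is then an $\eta$-chain with respect to the joint filtration. Let $\tau\ge1$ be the first time at which the observations differ, and put
\[
s_k=\E[W(Z_k,Z_k');\,\tau>k].
\]

Given $(Z_0,Z_0')$, the law of the first $k$ observations on $\{\tau>k\}$ is at most $\Po_k^{Z_0}\wedge\Po_k^{Z_0'}$. So $s_k\le\E S_k(Z_0,Z_0')$, where $S_0=W$. By \eqref{drift}, $\E[L(Z_k)^2+L(Z_k')^2]\le R+2\sqrt B$ for all $k\ge0$. Hence \eqref{reg2} and \eqref{c1} give
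\[
s_k\le C\min\{\varepsilon_l(R),r^k\},\qquad\PP(\tau=k)\le s_{k-1},
\]
where $C$ and $r<1$ do not depend on $l$, $z$ or $f$. By the Markov property and the Cauchy--Schwarz inequality,
\begin{align*}
|f_{n+l}(z)|=\big|\E[f(Z_n)-f(Z_n')]\big|
&\le s_n+\sum_{k=1}^n\E\big[|f_{n-k}(Z_k)|+|f_{n-k}(Z_k')|;\,\tau=k\big]\\
&\le s_n+C\sum_{k=1}^n\sqrt{s_{k-1}}\;u_{n-k}.
\end{align*}
Combining this with \eqref{out}, we find a constant $C_1$, independent of $l$, such that for all $n\ge0$
\begin{equation}\label{renew}
u_{n+l}\le\tfrac14u_n+C_1r^n+\sum_{k=1}^na_ku_{n-k},\qquad a_k=C_1\min\{\varepsilon_l(R),r^k\}^{1/2}.
\end{equation}

By \eqref{unif} and dominated convergence, we can fix $l\ge l_0$ with $\sum_ka_k\le1/4$. Then choose $\rho\in(\sqrt r,1)$ so close to $1$ that
\[
\rho^{-l}\Big(\tfrac14+\sum_ka_k\rho^{-k}\Big)\le\tfrac34 .
\]
Put $C_2=\rho^{-l}\max\{1,4C_1\}$. The bound $u_n\le C_2\rho^n$ holds for $n<l$, and \eqref{renew} extends it to all $n$ by induction. Since $L(z)\le z(V)$, Kantorovich duality gives (i).

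\emph{Step 3: the spectral gap.}
Let $V\equiv1$ and $\beta\in(0,1)$. By \eqref{reg3}, \eqref{c2} and $W\le W^\beta$, there are $C<\infty$ and $r<1$ with
\[
[\eta^kf]_\beta\le Cr^k[f]_\beta+\osc f\le(C+1)[f]_\beta .
\]
By Step 2 and Jensen's inequality, $\osc(\eta^nf)\le2(C_2\rho^n)^\beta[f]_\beta$. Applying the previous display to $\eta^nf$ gives
\[
[\eta^{k+n}f]_\beta\le\big(C(C+1)r^k+2(C_2\rho^n)^\beta\big)[f]_\beta .
\]
Taking $|k-n|\le1$ proves the second inequality in (ii). The first holds because $M_*(\eta^nf)=M_*(f)$ and $\osc(\eta^nf)\le[\eta^nf]_\beta$.
\end{proof}

\end{document}
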